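# Truncated Newton Columns in Simplicial Decomposition: The Exact Trade-off and a Smoothness Threshold at $2+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Patriksson and Rydergren proposed to generate the columns of a simplicial decomposition scheme from a Newton model of the objective, minimized approximately by $k$ Frank–Wolfe iterations. The choice $k=1$ gives the classical linear columns, and $k=\infty$ gives exact Newton columns. We ask what the additional inner iterations are worth in the worst case.

We consider polytopes of unrestricted dimension and convex objectives with a bounded, positive definite Hessian and Hölder smoothness of order $p\in[2,4]$. Searches are exact, and columns are either all retained or dropped oldest first. The worst-case error after $t$ master problems, which is of order $1/t$ for $k=1$, is shown to be of order $1/(kt)+t^{-(p-1)^2/(2p-1)}$ for every $2\le k\le\infty$, with absolute constants in both directions. Thus, for $p<2+\sqrt2$, a second inner iteration already worsens the exponent. For $p>2+\sqrt2$, inner iterations do help, and about $\varepsilon^{-2/9}$ of them or fewer give the full benefit at accuracy $\varepsilon$.

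## 1 Introduction

Simplicial decomposition (Holloway, 1974; von Hohenbalken, 1977) minimizes a convex function over a polytope by optimizing over the convex hull of a growing set of columns, each found by a linear program. Larsson et al. (1997) replaced the linear program by a strictly convex one, in order to obtain better columns. Their Newton variant applies a fixed number $k$ of Frank–Wolfe iterations to the second-order Taylor model. Many of their experiments concern the choice of $k$; for traffic assignment, the best value never exceeded six.

The purpose of this paper is to determine the worst-case version of this trade-off. A larger $k$ gives a better solution of the subproblem, so one might expect it to reduce the number of master problems. Whether it does turns out to depend on the smoothness of the objective.

Let $p\in[2,4]$ be the order of smoothness: $p=3$ means a Lipschitz Hessian, and $p=4$ a Lipschitz third derivative. Let $W_p(k,t)$ be the worst-case error after $t$ master problems, over the problem class of Section 2.1 and for the algorithm of Section 3.2. We prove that

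$$W_p(1,t)\asymp\frac1t,\qquad W_p(k,t)\asymp\frac1{kt}+t^{-\alpha}\quad(2\le k\le\infty),\qquad \alpha=\frac{(p-1)^2}{2p-1},\tag{1}$$

where $\asymp$ denotes equality up to absolute constant factors. The first relation is classical. The exponent $\alpha$ exceeds one exactly when $p>2+\sqrt2$. Below this threshold linear columns are best, and the entire loss in the exponent occurs between $k=1$ and $k=2$, even if every column is kept. Above it, (1) determines the best $k$.

The lower bounds use problems whose dimension grows with $t$. They are not separable network problems, so they do not contradict the reported experiments.

Section 2 defines the problem class and reviews earlier work. Section 3 states the algorithm and proves the upper bounds. Section 4 constructs the worst-case problems and derives the trade-off, and Section 5 concludes.

## 2 Background and Motivation

### 2.1 The Problem Class

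We study

[NLP]
$$f^*=\min_{x\in X}f(x).$$

Given $p\in[2,4]$, let $m=2$ if $p\le3$ and $m=3$ otherwise, and put $\beta=p-m$. The class $\mathcal P_p$ consists of all triples $(X,f,x^0)$, in Euclidean spaces of any finite dimension, such that:

1. $X$ is a polytope of diameter at most one, and $x^0\in X$;
2. $f$ is of class $C^m$ on the whole space, and $0\prec\nabla^2f(x)\preceq I$ for all $x$;
3. $|\nabla^mf(x)[v]^m-\nabla^mf(y)[v]^m|\le\|x-y\|^\beta\|v\|^m$ for all $x,y,v$.

Other values of the diameter and the derivative bounds reduce to these by scaling. We write $q=p/(p-1)\in[4/3,2]$, so that $1/\alpha=q^2-1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 Linear Columns

Suppose that a convex function with Hessian at most $\gamma I$ is minimized over $X$, and that each iteration does at least as well as a Frank–Wolfe step with exact line search. The error after $j\ge1$ iterations is then at most

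$$2\gamma/(j+2)\tag{2}$$

(Frank and Wolfe, 1956; Jaggi, 2013, Theorem 1). A sparsity argument on the simplex shows that this order is sharp (Jaggi, 2013). We reuse that argument for the term $1/(kt)$ in (1).

### 2.3 Newton Subproblems

Convergence of nonlinear column generation was established by Larsson et al. (1997), and in a wider framework by García et al. (2003). For feasible direction methods with bounded quadratic subproblems, an $O(t^{-1/3})$ bound is, as far as we know, due to Hughes (1982). It corresponds to the upper bound in (1) for $p=2$ and $k=\infty$.

Faster rates are known for modified subproblems. Doikov and Nesterov (2020) multiply the Hessian by a factor of order $1/t$ and obtain $O(t^{1-p})$ for $p\le3$. Doikov and Nesterov (2023) solve such subproblems by conditional gradient iterations. Doikov et al. (2024), whose smoothness scale we follow, obtain $O(t^{1-p})$ for $p\le4$ by adding a multiple of the identity to the Hessian.

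Other results use different assumptions. Hanzely et al. (2024) treat unconstrained problems, with smoothness measured in local Hessian norms. Newton methods with Frank–Wolfe inner solvers are analyzed by Carderera and Pokutta (2020), Liu et al. (2022), and Takahashi and Takeda (2026), who obtain linear and locally quadratic rates under conditions such as strong convexity or self-concordance.

These works do not determine the worst-case effect of a fixed truncation level $k$, or the smoothness at which Newton columns overtake linear ones.

## 3 Simplicial Decomposition with Truncated Newton Columns

### 3.1 The Column Generation Phase

At $x\in X$, let $g=\nabla f(x)$, $Q=\nabla^2f(x)$ and $\|d\|_Q^2=d^TQd$. The Newton subproblem is

[RLP]
$$\min_{y\in X}\ M(y)=g^T(y-x)+\tfrac12\|y-x\|_Q^2.$$

Starting from $z^0=x$, let $v^j$ be a vertex of $X$ minimizing $\nabla M(z^j)^Tv$, and let $z^{j+1}$ minimize $M$ on the segment $[z^j,v^j]$. The result is $\hat y=z^k$. For $k=\infty$, $\hat y$ is the exact solution. If $\hat y=x$, then $x$ solves [NLP]. Otherwise, following Larsson et al. (1997), the stored column is

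$$y=x+\ell(\hat y-x),\qquad \ell=\max\{\ell'\mid x+\ell'(\hat y-x)\in X\}.\tag{3}$$

For $k=1$ this column is the vertex $v^0$.

### 3.2 A Summary of the Algorithm

Fix $k$ and any integers $1\le\rho_t\le t+1$, and start with $t=0$.

1. (*Subproblem*): Compute $\hat y^t$ at $x=x^t$.
2. (*Termination*): If $\hat y^t=x^t$, stop, and regard all later iterates as equal to $x^t$.
3. (*Column*): Compute $y^t$ from (3).
4. (*Master problem*): Let $x^{t+1}$ minimize $f$ over the convex hull of $x^t$ and the $\rho_t$ most recent columns.
5. (*Update*): Increase $t$ by one and return to Step 1.

The choice $\rho_t=t+1$ retains every column. We put $h_t=f(x^t)-f^*$, and let $W_p(k,t)$ be the supremum of $h_t$ over $\mathcal P_p$ and over ties in the linear programs. All our bounds are uniform in the sequence $\{\rho_t\}$. Table 1 shows some instances of (1).

**Table 1.** Worst-case errors.

| Inner iterations | $p=2$ | $p=3$ | $p=2+\sqrt2$ | $p=4$ |
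|---|---|---|---|---|
| $k=1$ | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ | $t^{-1}$ |
| fixed finite $k\ge2$ | $t^{-1/3}$ | $t^{-4/5}$ | $t^{-1}$ | $t^{-1}$ |
| $k=\infty$ | $t^{-1/3}$ | $t^{-4/5}$ | $t^{-1}$ | $t^{-9/7}$ |

### 3.3 Convergence Rate of the Algorithm

The first lemma uses the known fact that convexity controls third derivatives (Glaeser, 1963; Nesterov, 2021; Doikov et al., 2024).

**Lemma 1 (Quadratic bounds).** *For every $d$,*
$$\tfrac14\|d\|_Q^2-\tfrac14\|d\|^p\le f(x+d)-f(x)-g^Td\le\|d\|_Q^2+\tfrac12\|d\|^p.$$

*Proof.* For a unit vector $v$, put $\phi(s)=v^T\nabla^2f(x+sv)v\ge0$. We claim that
$$\phi(s')\le2\phi(s)+|s'-s|^{p-2}\qquad\text{for all }s,s'.$$
This is immediate if $m=2$. If $m=3$ and $\tau=|s'-s|$, it follows from $\phi\ge0$ and
$$\phi(s+\tau)+\phi(s-\tau)-2\phi(s)=\int_0^\tau[\phi'(s+r)-\phi'(s+r-\tau)]\,dr\le\tau^{p-2}.$$
Hence $\frac12\phi(0)-\frac12s^{p-2}\le\phi(s)\le2\phi(0)+s^{p-2}$ for $s\ge0$. Integrate twice and use $p(p-1)\ge2$. □

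Next we bound the model decrease of a truncated solution, both in total and per unit length.

**Lemma 2 (The quality of a truncated column).** *Let $h=f(x)-f^*\in(0,1]$ and $\delta=-M(\hat y)$. For $1\le k\le\infty$,*
$$\delta\ge\tfrac3{32}h^q\|\hat y-x\|\qquad\text{and}\qquad\delta\ge\tfrac1{16}\min\{kh^2,h^{q^2}\}.$$

*Proof.* Let $x^*$ be optimal, and put $\theta=h^{1/(p-1)}$ and $w=x+\frac\theta2(x^*-x)$. Then $\theta^p=\theta h=h^q$. Lemma 1 with $d=\theta(x^*-x)$, together with convexity, gives
$$M(w)=\tfrac12\big(g^Td+\tfrac14\|d\|_Q^2\big)\le\tfrac12\big(-\theta h+\tfrac14\theta^p\big)=-\tfrac38h^q.\tag{4}$$
Thus $\delta^*=-\min_XM\ge\frac38h^q$, which settles the case $k=\infty$.

For finite $k$, put $G_j=\nabla M(z^j)^T(z^j-v^j)$ and $\Delta_j=M(z^j)-M(z^{j+1})$, and let $\tau_j\in[0,1]$ be the step length. An exact line search on a quadratic with curvature at most one yields
$$\Delta_j\ge\tfrac12\tau_jG_j\ge\tfrac12\|z^{j+1}-z^j\|_Q^2,\qquad\Delta_j\ge\tfrac12\min\{G_j,G_j^2\}.\tag{5}$$

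If $\delta<\delta^*/2$, then $G_j\ge M(z^j)+\delta^*\ge\delta^*/2$ for all $j<k$. Hence
$$\delta\ge\tfrac14\delta^*\sum_j\tau_j\ge\tfrac14\delta^*\|\hat y-x\|.$$
If $\delta\ge\delta^*/2$, the same lower bound on $\delta$ holds because $\|\hat y-x\|\le1$. This proves the first assertion.

For the second, let $1\le i\le k$ and $\delta_i=-M(z^i)$, and suppose that $i\delta_i\le h^q/8$. For $j<i$, (5) and the Cauchy–Schwarz inequality give $\|z^j-x\|_Q^2\le2j\delta_i$. Therefore
$$\nabla M(z^j)^T(z^j-x)=M(z^j)+\tfrac12\|z^j-x\|_Q^2\le j\delta_i.$$
Since $z^j-w=\frac\theta2(z^j-x^*)+(1-\frac\theta2)(z^j-x)$, we obtain from (4)
$$\tfrac38h^q-\delta_i\le M(z^j)-M(w)\le\nabla M(z^j)^T(z^j-w)\le\tfrac\theta2G_j+j\delta_i.$$
So $G_j\ge h/2$ for all $j<i$, and (5) gives $\delta_i\ge ih^2/8$.

Whether or not the supposition holds, we thus have $\delta\ge\frac18\min\{ih^2,h^q/i\}$. The choice $i=\min\{k,\lfloor h^{q/2-1}\rfloor\}$ yields $\delta\ge\frac1{16}\min\{kh^2,h^{1+q/2}\}$. Finally, $1+q/2\le q^2$ for $q\ge4/3$. □

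**Theorem 3 (Upper bound).** *On $\mathcal P_p$, for $1\le k\le\infty$ and $t\ge1$, we have $h_t\le C\big(1/(kt)+t^{-\alpha}\big)$.*

*Proof.* Since $0\prec\nabla^2f\preceq I$, we have $|f(y)-f(x)-M(y)|\le\frac12$ on $X$. In the first iteration, $M(\hat y)\le M(v^0)\le-h_0+\frac12$. It follows that $h_1\le1$.

Consider a later iteration with $h_t>0$, and put $d=\hat y-x$. For $0\le s\le\frac12$, the point $x+sd$ is feasible in the master problem, and Lemma 1 gives
$$f(x+sd)-f(x)\le-s\delta+\tfrac12s^p\|d\|^p.$$
Take $s=\frac12\min\{1,(\delta/\|d\|^p)^{1/(p-1)}\}$. By Lemma 2,
$$h_t-h_{t+1}\ge\tfrac38\min\{\delta,(\delta/\|d\|)^q\}\ge\tfrac1{400}\min\{kh_t^2,h_t^{1+1/\alpha}\}.$$
As long as the error is positive, each iteration therefore increases $1/h$ by at least $k/400$, or increases $h^{-1/\alpha}$ by at least $1/(400\alpha)$. One of these alternatives occurs in at least half of the iterations $1,\dots,t-1$, and the bound follows. □

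### 3.4 Rescaling the Hessian

For comparison, we record that the term $t^{-\alpha}$ improves to $t^{1-p}$ when the Hessian is scaled down. The device is that of Doikov and Nesterov (2020, 2023); Lemma 1 lets us use it for all $p\le4$.

**Proposition 4 (Rescaled columns).** *Replace $Q$ in iteration $t$ by $\gamma_tQ$, where $\gamma_t=16/(t+16)$. Then, on $\mathcal P_p$, $h_t\le4\gamma_t^{p-1}+6\gamma_t/k$ for all $t\ge1$.*

*Proof.* Write $\gamma=\gamma_t$, and let $M_\gamma$ be the rescaled model. Lemma 1 gives $M_\gamma(\frac12(x+x^*))\le-h_t/2+\gamma^{p-1}/8$. By (2), $M_\gamma(\hat y)$ exceeds this bound by at most $2\gamma/k$. Lemma 1 with $d=\frac\gamma2(\hat y-x)$ then gives
$$h_{t+1}\le h_t+\tfrac\gamma2M_\gamma(\hat y)+\tfrac18\gamma^p\le(1-\tfrac\gamma4)h_t+\tfrac14\gamma^p+\gamma^2/k.$$
As $\gamma_0=1$, we have $h_1\le1$ as before. Induction, using $\gamma_{t+1}\ge\gamma(1-\gamma/16)$ and $p-1\le3$, completes the proof. □

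## 4 Worst-Case Problems and the Trade-off

We construct a problem on a simplex whose vertices become cheaper as their index grows. Each vertex has a congestion cost that is flat near zero. The Newton model does not see this cost at an unused vertex, but the master problem does, and gives that vertex little weight. The curvature at vertices in use makes distant vertices look expensive in the model. A chain of coupling terms, in the tradition of Nemirovski and Yudin (1983), singles out the next vertex.

### 4.1 The Construction

We use three convex, nondecreasing $C^4$ functions on $\mathbb R$, each affine outside a bounded interval.

- $\psi(z)=(z-\frac1{40})_+^5$ for $z\le2$, and $\psi'\le80$ everywhere. This is possible since $\psi'(2)<77$.
- $\chi=0$ on $(-\infty,0]$ and $\chi'=B$ on $[\kappa/3,\infty)$, where $\kappa=1/(10B)$. The absolute constant $B\ge361$ is fixed in Lemma 7.
- $\omega=0$ on $(-\infty,12]$ and $\omega(z)=z-13$ for $z\ge14$.

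The function $\psi$ satisfies
$$z\psi'(z)\le6\psi(z)+z_+\quad(z\in\mathbb R),\qquad4\psi'(z)\le z\psi''(z)\le320\quad(z\le2).\tag{6}$$
For the first inequality, use $\psi'\le1$ when $z\le\frac3{20}$, the explicit formula on $[\frac3{20},2]$, and $\psi(z)\ge15z$ when $z\ge2$.

Let $N>K\ge60$ be integers, and let $U=\{u\in\mathbb R_+^N\mid\sum_iu_i=K\}$, with vertices $Ke_i$. Put $\eta=10^{-4}$ and $\Lambda=3/\psi'(\frac1{30})>1$. For $1\le s\le N$ define the linear forms
$$a_s(u)=\frac\Lambda{K^2}\sum_i(i-s-40K)_+u_i,\qquad b_s(u)=\frac\eta{K^2}\sum_i(s-i)_+u_i,$$
and $\zeta_s(u)=u_s-a_s(u)-b_s(u)$. Define also the convex functions
$$\nu(u)=\sqrt{1+\|u\|^2/K},\qquad L(u)=\log\Big(\frac1K\sum_se^{-a_s(u)-b_s(u)}\Big),\qquad\mu=\omega(\nu+L).$$
The worst-case problem is

[WCP]
$$\min_{u\in U}F(u)=-\frac1K\sum_iiu_i+\frac{\|u\|^2}{2K}+\sum_{s=1}^N\psi\big(\zeta_s(u)-\mu(u)\big)+80C_1K\mu(u)+\sum_{s=1}^{N-1}\chi(\kappa u_s-u_{s+1}),$$
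where $C_1=1+e^{13}$.

The function $\mu$ will vanish near all iterates. Its purpose is to limit the number of active congestion terms on the whole space:
$$\#\{s\mid\zeta_s(u)>\mu(u)\}\le C_1K\qquad\text{for all }u\in\mathbb R^N.\tag{7}$$
Indeed, $\mu\ge\nu+L-13$, so each such $s$ satisfies $u_s>\nu$ or $-a_s-b_s-L>-13$. The first condition holds for at most $K$ indices. The second holds for at most $e^{13}K$ indices, since $\sum_se^{-a_s-b_s-L}=K$.

The third and fourth terms of $F$ together have the Hessian
$$\sum_s\psi''(\zeta_s-\mu)\,\nabla(\zeta_s-\mu)\nabla(\zeta_s-\mu)^T+\Big(80C_1K-\sum_s\psi'(\zeta_s-\mu)\Big)\nabla^2\mu,$$
which is positive semidefinite by (7). Hence $\nabla^2F\succ0$ on $\mathbb R^N$.

### 4.2 The Master Problems

Let $U_n$ be the face of $U$ on which $u_i=0$ for $i>n$. As functions of $u_1,\dots,u_n$, define
$$A_n(u)=\frac1K\sum_{i\le n}(n-i)u_i,\qquad E_n(u)=A_n(u)+\frac{\|u\|^2}{2K}+\sum_{s\le n}\psi(u_s-b_s(u))+\chi(\kappa u_n).$$
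Suppose that $u\in U_n$ and $E_n(u)\le2K$. Then $0\le b_1(u)\le\dots\le b_n(u)\le2\eta$. Writing $[\,\cdot\,]$ for an indicator, the partial derivatives of $E_n$ are
$$c_i=\sigma_i+u_i/K+\psi'(u_i-b_i)+[i=n]\,\kappa\chi'(\kappa u_n),\tag{8}$$
where
$$\sigma_i=\frac{n-i}K-\frac\eta{K^2}\sum_{s\le n}\psi'(u_s-b_s)(s-i)_+.$$
At most $40K$ coordinates exceed $\frac1{40}$, so $\sum_s\psi'(u_s-b_s)\le3200K$. Consequently,
$$\sigma_n=0,\qquad\sigma_i-\sigma_{i+1}\ge\frac2{3K}.\tag{9}$$
Let $\bar c=\frac1K\sum_ic_iu_i$. Since the $b_s$ are linear,
$$K\bar c=A_n+\|u\|^2/K+\sum_{s\le n}(u_s-b_s)\psi'(u_s-b_s)+\kappa u_n\chi'(\kappa u_n).$$
All terms are nonnegative, and by (6) their sum is at most $6E_n+K+K/10$. Thus
$$A_n/K\le\bar c\le13.1.\tag{10}$$

The iterates will belong to the following sets. Let $S_n$ consist of those $u\in U_n$ for which

- (S1) $E_n(u)\le2K$;
- (S2) $u_n\ge\frac13$, and $u_i\le2\min\{1,\exp(\frac{20K-(n-i)}{3K})\}$ for $i\le n$;
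- (S3) $\kappa u_i\le u_{i+1}$ for $i<n$.

Since $\psi(1)<0.9$ and $\chi(\kappa)\le0.1$, the vector $e_{n-K+1}+\dots+e_n$ lies in $S_n$ whenever $K\le n\le N$.

**Lemma 5 (The objective on $S_n$).** *Let $u\in S_n$ and $\mathcal A=\{s\mid\zeta_s(u)>\frac1{40}\}$.*

*(a) We have $\mathcal A\subset(n-35K,n]$, and $\zeta_s(u)\ge\frac1{30}$ for at least $K/8$ indices.*

*(b) The function $\mu$ vanishes near $u$.*

*(c) If $n<N$, then $\partial F(u)/\partial u_i=c_i-n/K$ for $i\le n$.*

*Proof.* (a) If $s\le n-35K$, then $\zeta_s\le u_s\le2e^{-5}<\frac1{40}$. If $s>n$, then $\zeta_s\le0$.

As $A_n\le2K$, the indices with $0\le n-i\le4K$ carry mass at least $K/2$. Those among them with $u_i\le\frac1{20}$ carry at most $K/4$. So at least $K/8$ of them have $u_i>\frac1{20}$. For these, $a_i=0$ and $\zeta_i\ge\frac1{20}-2\eta>\frac1{30}$.

(b) We have $\nu\le\sqrt3$. For $s>n$, $b_s\ge\eta(s-n)/K$. The mean index $\frac1K\sum_iiu_i=n-A_n$ is at least $n-2K$, so Jensen's inequality gives $a_s\ge(n-42K-s)_+/K$. Therefore
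$$\sum_se^{-a_s-b_s}\le K/\eta+43K+K,$$
and $\nu+L<12$.

(c) For $s\le n-35K$, both $\psi'(\zeta_s)$ and $\psi'(u_s-b_s)$ vanish. For $n-35K<s\le n$, the form $a_s$ does not involve $u_1,\dots,u_{n+1}$. The congestion terms with $s>n$ are inactive. By (S3), every coupling term with $s\ne n$ has a nonpositive argument, where $\chi'=0$. Together with (b), this proves the formula. □

**Lemma 6 (The master problem preserves the sets $S_n$).** *Let $u^-\in S_{n-1}$ and $1\le l\le n<N$. The minimizer of $F$ over $Y=\operatorname{conv}\{u^-,Ke_l,\dots,Ke_n\}$ lies in $S_n$.*

*Proof.* Let $u$ minimize $E_n$ over $Y$. It suffices to prove that $u\in S_n$, because Lemma 5(c) then shows that $u$ is also the unique minimizer of $F$ over $Y$.

Compare $u$ with $u'=(1-\frac1K)u^-+e_n\in Y$. By convexity and $\psi(0)=0$,
$$E_n(u')\le(1-\tfrac1K)\big(E_{n-1}(u^-)+1\big)+\tfrac1{2K}+\psi(1)+\chi(\kappa)\le2K.$$
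This proves (S1), so (8)–(10) apply to $u$.

Write $u=\lambda_0u^-+\sum_{i=l}^n\lambda_iKe_i$ as a convex combination. Call an index $i\ge1$ *used* if $l\le i\le n$ and $\lambda_i>0$. Optimality gives $c_i\ge\bar c$ for $l\le i\le n$, with equality at used indices. At a used index, (8)–(10) imply $u_i<2$ and $n-i\le20K$. At any other index, $u_i=\lambda_0u_i^-\le2$.

Since all coordinates are at most two, $A_n\ge K/4-1$. The inequality $c_n\ge\bar c$ now gives
$$\psi'(u_n)\ge\tfrac14-\tfrac3K-\tfrac1{10}\ge\tfrac1{10}>\psi'(\tfrac13).$$
Hence $u_n>\frac13$ and $\lambda_0\le1-u_n/K\le e^{-1/(3K)}$. Applying (S2) for $u^-$ at the unused indices proves (S2) for $u$.

For $i=n-1$, (S3) follows from $2\kappa\le\frac13$. For an unused $i<n-1$,
$$\kappa u_i=\kappa\lambda_0u_i^-\le\lambda_0u_{i+1}^-\le u_{i+1}.$$
For a used $i<n-1$, we have $c_{i+1}\ge c_i$, while $\sigma_{i+1}<\sigma_i$ and $b_{i+1}\ge b_i$. By (8), this forces $u_{i+1}>u_i$. □

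### 4.3 The Columns

**Lemma 7 (Two inner iterations select the next vertex).** *There are absolute constants $B$ and $D_0$ with the following property. If $u\in S_n$ and $D=(N-n)/K\ge D_0$, then the column generated at $u$ is $Ke_{n+1}$ for every $2\le k\le\infty$.*

*Proof.* At $u$, all coupling terms have zero Hessian, and only the one with $s=n$ has a nonzero gradient. By Lemma 5, the shifted model gradient $\Gamma_i(y)=\partial M(y)/\partial y_i+n/K$ is
$$\begin{aligned}\Gamma_i(y)={}&\frac{n-i+y_i}K+\frac{[i=n]}{10}-B\,[i=n+1]\\&+\sum_{s\in\mathcal A}\pi_s(y)\Big([i=s]-\frac\Lambda{K^2}(i-s-40K)_+-\frac\eta{K^2}(s-i)_+\Big),\end{aligned}\tag{11}$$
where $\pi_s(y)=\psi'(\zeta_s(u))+\psi''(\zeta_s(u))\,\zeta_s(y-u)$. The sum vanishes for $i=n+1$, so
$$\Gamma_{n+1}(y)<1-B\qquad\text{for all }y\in U.\tag{12}$$

*The exact solution.* At $y=Ke_{n+1}$ we have $\zeta_s(y)=0$ for $s\in\mathcal A$. By (6),
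$$-320\le\pi_s(y)\le-3\psi'(\zeta_s(u)).$$
Lemma 5(a) and the choice of $\Lambda$ give $-\Lambda\sum_s\pi_s(y)\ge K$. For $i\ne n+1$, therefore,
$$\Gamma_i(y)\ge\frac{n-i}K+\frac{(i-n-40K)_+}K-320\ge-360.$$
By (12), $Ke_{n+1}$ solves [RLP]. As soon as an inner iteration selects this vertex, its line search ends there, and later iterations do not move. The extension (3) leaves a vertex unchanged. It remains to show that $v^0$ or $v^1$ equals $Ke_{n+1}$.

*The first iteration.* For $i\le n$, $\Gamma_i(u)=c_i\ge0$. For $i\ge n+2$, $\Gamma_i(u)$ is strictly decreasing in $i$. Thus $v^0$ is $Ke_{n+1}$ or $Ke_N$, and we need only consider the latter.

Put $d=Ke_N-u$ and assume $D\ge80$. For $s\in\mathcal A$,
$$\Lambda D/2\le-\zeta_s(d)\le\Lambda D+2.$$
By (10), (11) and Lemma 5(a),
$$0<-\nabla F(u)^Td\le K(14+D+3200\Lambda D),\qquad d^T\nabla^2F(u)d\ge\tfrac K8\,\psi''(\tfrac1{30})(\Lambda D/2)^2.$$
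Hence $z^1=u+\tau d$ with $0<\tau\le C_2/D$. Choose $D_0>\max\{80,C_2\}$, so that $\tau<1$. It also follows that
$$-C_3\le\pi_s(z^1)\le\psi'(\zeta_s(u))\qquad(s\in\mathcal A).$$
The absolute constants $C_2$ and $C_3$ do not depend on $B$.

*The second iteration.* We bound $\Gamma_i(z^1)$ from below for each $i\ne n+1$, using (11).

- For $i\le n$, it is at least $\sigma_i-C_3\ge-C_3$.
- For $n+1<i\le n+40K$, it is at least $-40-35\cdot3200\Lambda$.
- For $i=N$, the interior line search gives $\Gamma_N(z^1)=\frac1K\sum_{i\le n}u_i\Gamma_i(z^1)\ge-C_3$.
- On $n+40K\le i\le N$, the quantity $\Gamma_i(z^1)-\tau[i=N]$ is affine in $i$. The bounds at the two endpoints therefore cover this range.

Thus $\Gamma_i(z^1)\ge-C_4$ for all $i\ne n+1$, with $C_4$ independent of $B$. Fix $B=\max\{361,C_4+1\}$. Then (12) gives $v^1=Ke_{n+1}$. □

### 4.4 The Smoothness of the Objective

For $v\in\mathbb R^N$, let $V_j=\sum_{i\ge j}v_i$, and define a Euclidean norm by
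$$\|v\|_\circ^2=\frac1{3K^2}\Big(\|v\|^2+V_1^2+\frac1N\sum_{j=1}^NV_j^2\Big).$$
Checking pairs of vertices shows that $U$ has diameter at most one in this norm.

**Lemma 8 (Derivative bounds).** *Let $H=N/K\ge\sqrt K$. In the norm $\|\cdot\|_\circ$, both the Hessian of $F$ and the $\beta$-Hölder constant of $\nabla^mF$ are at most $C(K^p+KH^p)$ on $\mathbb R^N$.*

*Proof.* Summation by parts gives
$$a_s(v)=\frac\Lambda{K^2}\sum_{j>s+40K}V_j,\qquad b_s(v)=\frac\eta{K^2}\sum_{j=2}^s(V_1-V_j).$$
Hence $|a_s(v)|+|b_s(v)|\le CH\|v\|_\circ$. Also, $\|v\|/\sqrt K\le CH\|v\|_\circ$.

The derivatives of orders one to four of $w\mapsto\log\sum_se^{w_s}$ are joint cumulants, so they are bounded in the maximum norm by absolute constants. The corresponding derivatives of $w\mapsto\sqrt{1+\|w\|^2}$ have absolute bounds in the Euclidean norm. The chain rule gives
$$|\nabla^j\mu(u)[v^1,\dots,v^j]|\le C\prod_{l=1}^jH\|v^l\|_\circ\qquad(1\le j\le4).\tag{13}$$

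Put $P_s=\psi(\zeta_s-\mu)$ and $|v|_s=|v_s|+H\|v\|_\circ$. By the chain rule again,
$$|\nabla^jP_s(u)[v^1,\dots,v^j]|\le C\prod_{l=1}^j|v^l|_s\qquad(1\le j\le4).$$
Using this for $j=m$ and $j=m+1$, we find
$$|\nabla^mP_s(u+w)[v]^m-\nabla^mP_s(u)[v]^m|\le C|v|_s^m\min\{1,|w|_s\}\le C|v|_s^m|w|_s^\beta.$$
By (7), the left side vanishes outside a set $J$ of at most $2C_1K$ indices. Since $p\ge2$,
$$\sum_{s\in J}|v|_s^p\le C\big(\|v\|^p+KH^p\|v\|_\circ^p\big)\le C(K^p+KH^p)\|v\|_\circ^p,$$
and likewise for $w$. Hölder's inequality gives the required bound for $\sum_sP_s$.

The coupling terms are treated in the same way, with $|v_s|+|v_{s+1}|$ in place of $|v|_s$ and with the sum taken over all $s$. They contribute $CK^p$. By (13), the term $80C_1K\mu$ contributes $CKH^p$. The linear and quadratic terms contribute nothing to the Hölder constant.

Finally, the estimates for $j=2$ bound the Hessian by $C(K^2+KH^2)$, which also covers the quadratic term. This is at most $C(K^p+KH^p)$. □

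### 4.5 The Exact Rates and the Choice of $k$

We can now prove the main result.

**Theorem 9 (Exact worst-case rates).** *There are absolute constants $c,C>0$ such that, for all $p\in[2,4]$, all $t\ge1$ and every sequence $\{\rho_t\}$ as in Section 3.2,*
$$c/t\le W_p(1,t)\le C/t,$$
*and, for $2\le k\le\infty$,*
$$c\Big(\frac1{kt}+t^{-\alpha}\Big)\le W_p(k,t)\le C\Big(\frac1{kt}+t^{-\alpha}\Big),\qquad\alpha=\frac{(p-1)^2}{2p-1}.$$

*Proof.* The upper bounds are (2) and Theorem 3.

For finite $k$, minimize $\frac12\|x\|^2$ over $\{x\ge0\mid\sum_ix_i=1/\sqrt2\}$ in dimension $2(kt+1)$, starting from a vertex. This problem belongs to $\mathcal P_p$. Each column introduces at most $k$ new coordinates, so $x^t$ has at most $kt+1$ nonzero entries. Hence
$$h_t\ge\frac1{4(kt+1)}-\frac1{8(kt+1)}\ge\frac1{16kt}.$$

It remains to prove that $W_p(k,t)\ge ct^{-\alpha}$ for $k\ge2$. Take
$$N=\max\{4t,N_0\},\qquad K=\lfloor N^{p/(2p-1)}\rfloor.$$
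Since $p/(2p-1)\in[\frac47,\frac23]$, a sufficiently large absolute integer $N_0$ ensures that $60\le K\le N/12$ and $N/(2K)\ge D_0$. Moreover, $H\ge\sqrt K$ and $KH^p\le CK^p$.

Start [WCP] at $x^0=e_1+\dots+e_K\in S_K$. As $K+t\le N/2$, Lemmas 7 and 6 apply alternately. They show that $y^j=Ke_{K+j+1}$ for $j<t$, and that $x^j\in S_{K+j}$ for $j\le t$.

All terms of $F$ except the first are nonnegative, so $F(x^t)\ge-(K+t)$. At $u=e_{N-K+1}+\dots+e_N\in S_N$, the function $\mu$ and all coupling terms vanish, so $F(u)\le E_N(u)-N\le2K-N$. Therefore
$$F(x^t)-\min_UF\ge N-3K-t\ge N/2.$$

The algorithm is invariant under invertible linear changes of variables and positive scaling of the objective. By Lemma 8, in orthonormal coordinates for $\|\cdot\|_\circ$, the problem with objective $F/(CK^p)$ belongs to $\mathcal P_p$. Its error is at least
$$cN/K^p\ge cN^{1-p^2/(2p-1)}=cN^{-\alpha}.$$
Since $N\le4N_0t$, the proof is complete. □

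To compare values of $k$, charge one unit for each linear program and $R\ge0$ units for the rest of a main iteration, including its master problem. Let $T(k,\varepsilon)$ be the least $t\ge1$ with $W_p(k,t)\le\varepsilon$. The work needed to guarantee accuracy $\varepsilon$ is then $(k+R)\,T(k,\varepsilon)$.

**Corollary 10 (The best truncation).** *Let $\varepsilon>0$ be smaller than a suitable absolute constant.*

*(a) If $2\le p<2+\sqrt2$, every finite $k\ge2$ requires at least $c\,\varepsilon^{-(1/\alpha-1)}$ times the work of $k=1$. This factor is unbounded as $\varepsilon\to0$.*

*(b) If $2+\sqrt2<p\le4$, the least work over all finite $k$ is of order $\varepsilon^{-1}+R\,\varepsilon^{-1/\alpha}$. For every $R$, this order is attained by*
$$k=\lceil\varepsilon^{-(1-1/\alpha)}\rceil\le\lceil\varepsilon^{-2/9}\rceil.$$

*Proof.* By Theorem 9, $T(1,\varepsilon)\asymp1/\varepsilon$, and $T(k,\varepsilon)\asymp1/(k\varepsilon)+\varepsilon^{-1/\alpha}$ for $k\ge2$. On $[2,4]$ the exponent $\alpha$ is increasing. It equals $1$ at $p=2+\sqrt2$ and $9/7$ at $p=4$. Part (a) follows at once.

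In (b), these estimates give $(k+R)\,T(k,\varepsilon)\ge c(\varepsilon^{-1}+R\,\varepsilon^{-1/\alpha})$ for every $k$. The stated choice gives $T\asymp\varepsilon^{-1/\alpha}$ and $kT\asymp1/\varepsilon$. □

## 5 Conclusion

A better solution of the Newton subproblem need not give a better column. On the classes $\mathcal P_p$ with $p<2+\sqrt2$, any $k\ge2$ has a worse rate than linear columns, and retaining all columns does not repair it. Above the threshold, a slowly growing $k$ reduces the order of the number of master problems without increasing the order of the number of linear programs. By Proposition 4, scaling down the Hessian removes the loss relative to linear columns throughout $2\le p\le4$.

We have not determined the rates for $p>4$, for separable network objectives, or for rules that drop columns by weight. The upper bound of Theorem 3 still holds for such rules, since its proof uses only the current iterate and the newest column.
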